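\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{observation}[theorem]{Observation}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\unsat}{unsat}
\DeclareMathOperator{\rank}{rank}
\newcommand{\shap}{\phi^{\mathrm{Sh}}}
\newcommand{\MSG}{\textsc{Max-Shapley-Group}}
\newcommand{\DKS}{\textsc{Densest-$k$-Subgraph}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sI}{\mathsf{I}}

\begin{document}

\title{Maximizing Group Shapley Centrality under Independent Cascades\\ Is NP-Hard to Approximate within $n^{1-\epsilon}$}
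\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The influence-based Group Shapley centrality of a set of users measures how much the set adds to a spread of information started by other, unknown users. Becker, D'Angelo and Gilbert studied the problem of choosing at most $k$ out of $n$ users so as to maximize it. They gave an algorithm with ratio $\Omega(1/k)$ and excluded the ratio $1/n^{o(1)}$ under the Gap Exponential Time Hypothesis.

We show that their algorithm has the best possible exponent in the Independent Cascade model. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm has ratio $1/n^{1-\epsilon}$ or $1/k^{1-\epsilon}$, for any $\epsilon>0$. Under the Exponential Time Hypothesis, even the ratio $(\log n)^{C\log\log n}/n$ is out of reach, for some constant $C$. On acyclic networks the exponent is $1/2$: the ratio $\Omega(1/\sqrt n)$ is achievable in randomized polynomial time, while $1/n^{1/2-\epsilon}$ is NP-hard.
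\end{abstract}

\section{INTRODUCTION}
Influence maximization asks for $k$ seed users from whom a piece of information spreads as far as possible. In the standard diffusion models it can be approximated within $1-1/e-\epsilon$~\cite{KKT}. This formulation assumes that nobody else spreads the information. If an unknown set of users does so anyway, a group should instead be judged by what it adds to their spread.

Becker, D'Angelo and Gilbert~\cite{BDG} measure this added value by the Group Shapley value of the spread function, which they call \emph{Influence-based Group Shapley} (IGS) centrality. Their problem \MSG{} asks for a set of at most $k$ nodes of largest IGS centrality in a network with $n$ nodes. Their main theorem turns an $\alpha$-approximation for this problem in the Independent Cascade (IC) model into an $\alpha/8$-approximation for \DKS. This excludes the ratio $1/n^{o(1)}$ under the Gap Exponential Time Hypothesis (Gap-ETH). They also give a greedy algorithm with ratio $\Omega(1/k)$, and they ask whether a loss sublinear in $n$ is possible.

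These bounds leave the exponent of the best ratio anywhere between $0$ and $1$. Their reduction cannot close this gap, because \DKS{} itself can be approximated within $1/n^{1/4+\epsilon}$~\cite{BCCFV}.

\paragraph{Our contribution.}
We determine the exponent in the IC model, assuming only $\mathrm{P}\ne\mathrm{NP}$.
\begin{itemize}
\item For every $\epsilon>0$, the ratio $1/n^{1-\epsilon}$ is NP-hard. So is $1/k^{1-\epsilon}$, even if $k\le n^\gamma$ for any fixed $\gamma>0$ (Theorem~\ref{thm:main}).
\item Under the Exponential Time Hypothesis (ETH), the worst-case ratio $\Omega(1/n)$ of the greedy algorithm cannot be improved by more than a factor $(\log n)^{O(\log\log n)}$ (Theorem~\ref{thm:main}).
\item On acyclic networks, a randomized algorithm achieves $1/(2\sqrt n)$, and $1/n^{1/2-\epsilon}$ is NP-hard (Theorem~\ref{thm:dag}).
\end{itemize}
NP-hardness is meant with respect to deterministic polynomial-time Turing reductions.

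The proof rests on the smallest value of $|\Gamma(A)|/\sqrt{|A|}$, where $\Gamma(A)$ is the neighborhood of a set $A$ on one side of a bipartite graph. In Section~\ref{sec:hard} we build a network with a single feedback hub. It converts a gap $2K$ for this quantity into a gap $n^{1-O(1/K)}$ for IGS centrality. In Section~\ref{sec:rho} we show that the quantity is multiplicative under graph products, so that any gap can be amplified. We obtain an initial gap from a system of parity equations, which is constructed in Section~\ref{sec:parity}.

\section{RELATED WORK}
Chen and Teng~\cite{CT} introduced influence-based Shapley centrality for single nodes. The Group Shapley value belongs to the generalized values of Marichal et al.~\cite{MKF}. We are not aware of any improvement on the lower bounds of~\cite{BDG} for \MSG. Their Gap-ETH bound comes from Manurangsi's theorem on \DKS~\cite{ManA}. From~\cite{BDG} we take the formula for IGS centrality in terms of reverse reachable sets, and the idea of replacing a vertex by a large block of nodes.

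Hardness results for problems of this kind long required assumptions stronger than $\mathrm{P}\neq\mathrm{NP}$. Khot~\cite{Khot} excluded approximation schemes for \DKS{} and minimum bisection unless NP has randomized subexponential algorithms, using a proof system with quasi-random queries. Manurangsi~\cite{ManB} obtained almost linear hardness for biclique problems from the Small Set Expansion Hypothesis. Closest to our Section~\ref{sec:rho} is the work of Khot and Saket~\cite{KS}. They show that the smallest neighborhood of a set of given size admits no constant-factor approximation unless NP has subexponential algorithms. Combined with our network, their theorem would also give the bound $1/n^{1-\epsilon}$, but under that stronger assumption.

A recent preprint of OpenAI~\cite{OAI} gives NP-hardness of every constant factor for uniform sparsest cut. Rashkovits~\cite{Ras} deduces from its intermediate statements that some constant factor is NP-hard for \DKS. The preprint encodes assignments by matrix minors, tests them along rank-one directions obtained from the Garcia--Stichtenoth tower, corrects them along most directions, and produces parity queries whose pairs mix well. Section~\ref{sec:parity} uses this same scheme, and we claim no novelty for it. We give a complete proof of the version that we need, so none of our results depends on either preprint. That section also uses ideas from affine Grassmann codes~\cite{BGH}, self-correction~\cite{RS} and its iteration on expanders~\cite{DDHR}, the sum-check protocol~\cite{LFKN}, and the Fourier analysis of the linearity test~\cite{BCHKS}.

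\section{PRELIMINARIES}
We write $[n]=\{1,\dots,n\}$, and logarithms have base $2$. Approximation ratios are at most $1$. We use ETH in the form that \textsc{3-Sat} on $s$ variables cannot be solved in time $2^{o(s)}$.

\subsection{The Group Shapley Centrality}
An IC instance is a digraph on a set $V$ of $n$ nodes with a rational probability on each arc. Each arc is \emph{live} independently with its probability. The spread $\sigma(T)$ is the expected number of nodes reachable from $T$ along live arcs. The IGS centrality of $S\subseteq V$ is
\[
\shap(S)=\sum_{T\subseteq V\setminus S}\frac{|T|!\,(n-|S|-|T|)!}{(n-|S|+1)!}\,\bigl(\sigma(T\cup S)-\sigma(T)\bigr).
\]
\begin{center}\fbox{\parbox{4in}{{\centering\MSG\par}\smallskip
Input: an IC instance and a budget $k\in[n]$.\par\smallskip
Find: a set $S$ of at most $k$ nodes with $\shap(S)$ maximum.}}\end{center}
The \emph{reverse reachable} (RR) set $R_v$ consists of the nodes that reach $v$ along live arcs, including $v$.

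\begin{fact}[{\cite[Lemma 4 and Theorem 10]{BDG}}]\label{fact:bdg}
Every $S\subseteq V$ satisfies
\begin{equation}\label{eq:rr}
\shap(S)=\sum_{v\in V}\E\Bigl[\frac{\mathbf 1_{R_v\cap S\ne\emptyset}}{|R_v\setminus S|+1}\Bigr].
\end{equation}
A randomized greedy algorithm, running in time polynomial in the input size and $1/\epsilon$, achieves the ratio $(1-1/e)/k-\epsilon$ with high probability.
\end{fact}
Taking $\epsilon=1/(10k)$ gives the ratio $1/(2k)$. We call the summand in~\eqref{eq:rr} the \emph{contribution} of $v$. It lies in $[0,1]$.

\subsection{Small Bias and Evaluation Vectors}
The tools of this subsection are used only in Section~\ref{sec:parity}. A random element $d$ of a finite abelian group has \emph{bias} at most $\beta$ if $|\E\psi(d)|\le\beta$ for every nontrivial character $\psi$. The characters diagonalize the \emph{averaging operator} $\sP g(x)=\E g(x+d)$. Hence, with norms taken under the uniform probability measure,
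\begin{equation}\label{eq:bias}
\|\sP g-\E g\|_2\le\beta\|g\|_2 .
\end{equation}

Fix $\lambda=10^{-3}$. Let $q$ be a sufficiently large constant power of $4$, and let $\F=\F_q$.

\begin{fact}[\cite{GS,SAKSD}]\label{fact:ag}
Given $M$, one can compute in time polynomial in $M$ vectors $v_1,\dots,v_L\in\F^M$, with $L=O(M)$, that have the following properties. The vectors $v_1,\dots,v_M$ are the standard basis. Every polynomial of degree at most $3$ vanishes at $v_i$ either for all $i$ or for at most $\lambda L$ indices $i$.
\end{fact}
This follows from the cited results as usual. Level $j$ of the Garcia--Stichtenoth tower has genus at most $q^{j/2}$, and it has $L=q^{j/2}(\sqrt q-1)$ rational evaluation places besides a rational place $P_\infty$~\cite{GS}. Generator matrices of its one-point codes are computable in polynomial time~\cite{SAKSD}. Take the first level with $L\ge6M/\lambda$ and put $a=M+q^{j/2}$, so that $3a\le\lambda L$. By Riemann--Roch, there are $M$ independent functions whose only pole is $P_\infty$, of order at most $a$. Bring their evaluation matrix into systematic form and let the $v_i$ be its columns. A polynomial of degree at most $3$ in these functions is zero or has at most $3a$ zeros.

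\section{HARDNESS OF APPROXIMATION}\label{sec:hard}
Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\epsilon,\gamma\in(0,1)$, and consider \MSG{} in the IC model.
\begin{enumerate}
\item[(1)] Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm has ratio $1/n^{1-\epsilon}$.
\item[(2)] Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm has ratio $1/k^{1-\epsilon}$, even on instances with $k\le n^\gamma$.
\item[(3)] There is a constant $C$ such that, under ETH, no polynomial-time algorithm has ratio $(\log n)^{C\log\log n}/n$ for all large $n$.
\end{enumerate}
The same holds for randomized algorithms, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$ in (1) and (2) and randomized ETH in (3).
\end{theorem}

For a bipartite graph $\Gamma$ with left side $\cL$ and right side $\cR$, let $\Gamma(A)$ be the neighborhood of $A\subseteq\cL$, and let
\[
\rho(\Gamma)=\min_{\emptyset\ne A\subseteq\cL}\frac{|\Gamma(A)|}{\sqrt{|A|}}.
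\]
The reduction starts from the next lemma, which is proved in Section~\ref{sec:rho}.

\begin{lemma}\label{lem:gap}
Given a 3-CNF formula on $s$ variables and an integer $K\ge2$, one can compute in time $s^{O(\log K)}$ a bipartite graph $\Gamma$ without isolated left vertices and a number $\theta>0$ with rational square, such that $\rho(\Gamma)\le\theta$ if the formula is satisfiable and $\rho(\Gamma)>2K\theta$ otherwise.
\end{lemma}

\paragraph{The reduction.}
Let $K\ge4$, let $\Gamma$ have $N\ge2$ vertices, and put $t=N^K$. For each $a\in[|\cL|]$ and $b\in[|\cR|]$ we define an instance $\mathcal P_{a,b}$. It has a \emph{block} of $t$ nodes for each $x\in\cL$, one node for each $r\in\cR$, and a \emph{hub} $h$. There are three kinds of arcs.
\begin{enumerate}
\item For every edge $xr$ of $\Gamma$, each node in the block of $x$ has an arc of probability $1$ to $r$.
\item Each $r\in\cR$ has an arc of probability $p=1-(1-\frac1{2b})^{\lceil\log N\rceil}$ to $h$.
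\item The hub has an arc of probability $1$ to every other node.
\end{enumerate}
The number of nodes is $n=t|\cL|+|\cR|+1$, and the budget is $k=n-at$. Note that $t\le n\le tN$ and that at least half of the nodes lie in blocks.

\paragraph{RR sets for $\mathcal P_{a,b}$.}
Let $Q$ be the random set of nodes of $\cR$ whose arc to the hub is live. Then $R_h$ consists of $h$, of $Q$, and of all blocks adjacent to $Q$. Every RR set contains $R_h$, and $R_v=R_h\cup\{v\}$ if $v$ lies in a block. A set $U\subseteq\cR$ is disjoint from $Q$ with probability $(1-p)^{|U|}$. Since $1/2\le(1-\frac1{2b})^b\le e^{-1/2}$, we have
\begin{equation}\label{eq:miss}
\Pr[Q\cap U=\emptyset]\ge\frac1{2N}\ \text{ if }|U|\le b,
\qquad
\Pr[Q\cap U=\emptyset]\le\frac1t\ \text{ if }|U|\ge2Kb.
\end{equation}
For a set $S$ of nodes, let $A(S)$ consist of those $x\in\cL$ whose block has at least $t/(2N)$ nodes outside $S$.

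\begin{lemma}\label{lem:net}
(1) If some $A\subseteq\cL$ has $|A|=a$ and $|\Gamma(A)|\le b$, then the optimum of $\mathcal P_{a,b}$ is at least $n/(8N)$.
(2)~Every feasible $S$ has $|A(S)|\ge a$.
(3)~If $\shap(S)>3N^2$, then $|\Gamma(A(S))|<2Kb$.
\end{lemma}
\begin{proof}
For (1), let $S$ contain all nodes outside the blocks of $A$. By~\eqref{eq:miss}, $Q$ misses $\Gamma(A)$ with probability at least $1/(2N)$, and then $R_h\subseteq S$. So every block node contributes at least $1/(4N)$.

For (2), suppose that $|A(S)|<a$. Then at most $(a-1)t+t/2+N<at$ nodes lie outside $S$, so $S$ is infeasible.

For (3), suppose that $|\Gamma(A(S))|\ge2Kb$. Except with probability $1/t$, the set $Q$ meets $\Gamma(A(S))$. In that case $R_h$ contains a whole block of $A(S)$, so $|R_v\setminus S|\ge t/(2N)$ for every $v$. Hence $\shap(S)\le n(1/t+2N/t)\le3N^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
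Given a formula, compute $\Gamma$ and $\theta$ by Lemma~\ref{lem:gap}, and run the approximation algorithm on every $\mathcal P_{a,b}$. Accept if some output $S$ satisfies $|\Gamma(A(S))|\le2K\theta\sqrt{|A(S)|}$. This procedure never evaluates $\shap$, and it never accepts an unsatisfiable formula.

If the formula is satisfiable, let $A$ attain $\rho(\Gamma)$, and consider $a=|A|$ and $b=|\Gamma(A)|$. By Lemma~\ref{lem:net}, the procedure accepts provided that the ratio on $\mathcal P_{a,b}$ exceeds $24N^3/n$. It remains to choose $K$.

For (1), take $K=\lceil8/\epsilon\rceil$. The running time is polynomial, and $n^\epsilon\ge N^8>24N^3$.

For (2), take the same $K$. Add to each instance a disjoint directed cycle on $n'=\lceil2n^{1/\gamma}\rceil$ nodes, with all probabilities $1$, and keep the budget. Here $n$ still counts the old nodes. The new nodes contribute at most $n'/(n'-k+1)\le2$ in total to any feasible set. Since $k\le n$, the old nodes contribute at least $n^\epsilon/(8N)-2\ge N^7/8-2>3N^2$ to the output. So Lemma~\ref{lem:net} applies to the restriction of the output to the old nodes.

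For (3), take $K=\lceil\sqrt s\rceil$, where $s$ is large. Then $\log N=O(\log^2s)$ and $\sqrt s\le\log n=O(\sqrt s\log^2s)$. Hence $24N^3<2^{C(\log\log n)^2}$ for an absolute constant $C$, and the procedure runs in time $2^{o(s)}$.

A randomized algorithm has to succeed only on the one instance considered above. This gives the last claim.
\end{proof}

\paragraph{Acyclic networks.}
The arcs leaving the hub create cycles. The next theorem shows that the exponent changes without them. A network is \emph{two-layered} if no node has both an incoming and an outgoing arc. The hard instances of~\cite{BDG} are two-layered and have all probabilities equal to $1$.

\begin{theorem}\label{thm:dag}
On acyclic IC instances, \MSG{} has a randomized polynomial-time algorithm with ratio $1/(2\sqrt n)$. For $\epsilon\in(0,1/2)$, no polynomial-time algorithm has ratio $1/n^{1/2-\epsilon}$ on these instances unless $\mathrm{P}=\mathrm{NP}$. If $\mathrm{NP}\not\subseteq\mathrm{BPP}$, this lower bound holds for randomized algorithms, and even on two-layered networks with all probabilities $1$.
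\end{theorem}
\begin{proof}
If $k\le\sqrt n$, use Fact~\ref{fact:bdg}. Otherwise let $S$ consist of the first $k$ nodes in a topological order. Every $v\in S$ has $R_v\subseteq S$, so $\shap(S)\ge k>\sqrt n$, while the optimum is at most $n$.

For the lower bounds, take $K=\lceil8/\epsilon\rceil$. Add $t^2$ new nodes, called \emph{followers}, to $\mathcal P_{a,b}$, and keep the budget. In the first variant, delete all arcs leaving $h$ and add an arc of probability $1$ from $h$ to each follower. The result is acyclic. In the second variant, draw an independent sample of $Q$, and thus of $R_h$, for each follower. Then delete all old arcs, and give each follower arcs of probability $1$ from its sample of $R_h$. The result is two-layered. By Hoeffding's inequality, except with probability $2^{N+1}e^{-2N^2}<0.01$, the fraction of samples that miss $U$ is within $N/t$ of $\Pr[Q\cap U=\emptyset]$ for all $U\subseteq\cR$. Assume that this holds.

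In both variants the RR set of a follower consists of the follower and a set $R_h$ as before, so the proof of Lemma~\ref{lem:net} applies with the following bounds. In (1), the followers contribute at least $\frac{t^2}2(\frac1{2N}-\frac Nt)\ge t^2/(8N)$. Part (2) is unchanged. In (3), if $|\Gamma(A(S))|\ge2Kb$, the old nodes contribute at most $Nt$ and the followers at most $t^2(\frac1t+\frac Nt+\frac{2N}t)\le4Nt$. The new number of nodes satisfies $t^2\le n\le2t^2$, and therefore
\[
n^{-1/2+\epsilon}\cdot\frac{t^2}{8N}\ge\frac{t^{1+2\epsilon}}{12N}\ge\frac{N^{15}t}{12}>5Nt .
\]
So the procedure from the proof of Theorem~\ref{thm:main} again decides satisfiability.
\end{proof}

\section{SETS WITH SMALL NEIGHBORHOODS}\label{sec:rho}
In this section we derive Lemma~\ref{lem:gap} from a statement about parity equations. Let $X$ be a finite set, and let $\cT$ be a list of equations
\[
\tau:\quad z(x_{\tau,1})+\dots+z(x_{\tau,r_\tau})\equiv\beta_\tau\pmod2,\qquad\beta_\tau\in\{0,1\},
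\]
in an unknown $z:X\to\{0,1\}$. Equations and variables may be repeated. Let $s_\tau(z)$ be the left side as an integer, $\mu(z)$ the mean of $z$ on $X$, and $\unsat(z)$ the fraction of violated equations. The next lemma is proved in Section~\ref{sec:parity}.

\begin{lemma}\label{lem:parity}
There are constants $r,c,\kappa_1,\kappa_2$ and $\delta>0$, and a polynomial-time algorithm that maps a 3-CNF formula to a system $(X,\cT)$ with all $r_\tau\le r$, such that the following hold.
\begin{enumerate}
\item[(1)] All elements of $X$ occur equally often, and $|\E_\tau s_\tau(z)^2-\kappa_1\mu(z)-\kappa_2\mu(z)^2|\le\delta$ for every $z$.
\item[(2)] If the formula is satisfiable, some $z$ has $\mu(z)=1/2$ and $\unsat(z)\le c$.
\item[(3)] Otherwise, every $z$ has $\unsat(z)\ge c+4\delta$.
\end{enumerate}
\end{lemma}

\paragraph{A small gap.}
We express $\unsat(z)-\E_\tau s_\tau(z)^2$ through neighborhoods. By (1), the second term depends essentially only on $\mu(z)$. The square root in the definition of $\rho$ will force $\mu(z)$ to be close to $1/2$.

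\begin{lemma}\label{lem:small}
There are rational constants $0<\theta_1<\theta_2$ and a polynomial-time algorithm that maps a 3-CNF formula to a positive integer $Z$ and a bipartite graph $\Gamma_0$ without isolated left vertices, such that $\rho(\Gamma_0)\le\theta_1\sqrt Z$ if the formula is satisfiable and $\rho(\Gamma_0)\ge\theta_2\sqrt Z$ otherwise.
\end{lemma}
\begin{proof}
We first build a graph with vertex weights. Its left side is $X\cup(\cT\times[r])$. For a subset $A$ with indicator $z$, define
\[
\cE(A)=\E_\tau\Bigl[2\beta_\tau s_\tau+\beta_\tau-4\sum_{j=1}^r z(\tau,j)\,(s_\tau+\beta_\tau-2j+1)\Bigr].
\]
Here $s_\tau$, and below also $\mu$ and $\unsat$, refer to the restriction of $z$ to $X$. Every integer $0\le u\le r+1$ satisfies $4\sum_{j=1}^r\max(0,u-2j+1)=u^2-\mathbf 1_{u\text{ odd}}$. So for fixed $A\cap X$, the minimum of $\cE(A)$ is $\unsat(z)-\E_\tau s_\tau^2$.

Put $e_0=c+\delta-\kappa_1/2-\kappa_2/4$. If the formula is satisfiable, some $A$ has $\mu=1/2$ and $\cE(A)\le e_0$. Otherwise every $A$ has $\cE(A)\ge e(\mu)$, where $e(\mu)=c+3\delta-\kappa_1\mu-\kappa_2\mu^2$. Note that $e(1/2)=e_0+2\delta$.

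For bits we have $-zz'=(z\vee z')-z-z'$. Therefore
\[
\cE(A)=\E_\tau\beta_\tau+\sum_{v\in A}\ell(v)+\frac4{|\cT|}\sum_{\tau,j,i}\bigl(z(\tau,j)\vee z(x_{\tau,i})\bigr),
\]
where the coefficients $\ell(v)$ are integer multiples of $1/|\cT|$. Each $x\in X$ occurs at most $r|\cT|/|X|$ times. So, with $C_0=12r^2$, we have $|\ell(x)|\le C_0/|X|$ and $|\ell(\tau,j)|\le C_0/|\cT|$.

Let $\eta\le1/C_0$ be a small positive constant with $1/\eta$ an integer. Give the left vertices the weights $\pi(x)=2/|X|$ and $\pi(\tau,j)=C_0\eta/|\cT|$. The right side consists of
\begin{itemize}
\item one vertex of weight $1+\eta\E_\tau\beta_\tau$, adjacent to all left vertices;
\item for each left vertex $v$, a vertex of weight $\pi(v)+\eta\ell(v)\ge0$, adjacent only to $v$;
\item for each triple $(\tau,j,i)$, a vertex of weight $4\eta/|\cT|$, adjacent to $(\tau,j)$ and $x_{\tau,i}$.
\end{itemize}
If $A\ne\emptyset$ has weight $\pi$, its neighborhood has weight $1+\pi+\eta\cE(A)$. Dividing by $\sqrt\pi$ gives
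\begin{equation}\label{eq:ratio}
\frac{1+\pi}{\sqrt\pi}\cdot\Bigl(1+\frac{\eta\,\cE(A)}{1+\pi}\Bigr).
\end{equation}
We have $\pi=2\mu+O(\eta)$ and $|\cE(A)|=O(1)$, with constants independent of $\eta$ and of the formula. The first factor of~\eqref{eq:ratio} equals $2+(\sqrt\pi-1)^2/\sqrt\pi$.

In the satisfiable case, \eqref{eq:ratio} is thus at most $2+\eta e_0+O(\eta^2)$ for some $A$. For the unsatisfiable case, fix a constant $\gamma_0>0$ such that $2e(\mu)/(1+2\mu)\ge e_0+\delta$ whenever $|\mu-1/2|\le\gamma_0$. For such $\mu$, \eqref{eq:ratio} is at least $2+\eta(e_0+\delta)-O(\eta^2)$. For all other $\mu$ and small $\eta$, the first factor is at least $2+\Omega(\gamma_0^2)$ and the second is at least $1-O(\eta)$. A sufficiently small $\eta$ therefore separates the two cases by rational constants $\theta_1<\theta_2$.

Finally, multiply all weights by $Z=|X||\cT|/\eta$, which makes them integers. Replace each vertex by that many copies, joining copies of adjacent vertices. A set attaining $\rho$ contains all or none of the copies of each left vertex, since further copies do not enlarge its neighborhood. So $\rho(\Gamma_0)$ is $\sqrt Z$ times the minimum of~\eqref{eq:ratio}.
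\end{proof}

\paragraph{Amplifying the gap.}
The product $\Gamma\otimes\Gamma'$ has sides $\cL\times\cL'$ and $\cR\times\cR'$. Two pairs are adjacent if they are adjacent in both coordinates.

\begin{lemma}\label{lem:tensor}
It holds that $\rho(\Gamma\otimes\Gamma')=\rho(\Gamma)\rho(\Gamma')$.
\end{lemma}
\begin{proof}
The product of two optimal sets gives the upper bound. For the lower bound, let $A\subseteq\cL\times\cL'$ have fibers $A_x\subseteq\cL'$, and put $g(x)=\sqrt{|A_x|}$. If $x$ is adjacent to $y\in\cR$, then $A$ has at least $|\Gamma'(A_x)|\ge\rho(\Gamma')g(x)$ neighbors with first coordinate $y$. Hence
\[
\frac{|(\Gamma\otimes\Gamma')(A)|}{\rho(\Gamma')}\ge\sum_{y\in\cR}\max_{x\sim y}g(x)=\int_0^\infty|\Gamma(\{g>u\})|\,du\ge\rho(\Gamma)\int_0^\infty\sqrt{|\{g>u\}|}\,du,
\]
where an empty maximum is $0$ and we may assume $\rho(\Gamma')>0$. Since $g=\int_0^\infty\mathbf 1_{g>u}\,du$, the triangle inequality for the Euclidean norm shows that the last integral is at least $(\sum_xg(x)^2)^{1/2}=\sqrt{|A|}$.
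\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Choose $j=O(\log K)$ with $(\theta_2/\theta_1)^j>2K$. Take $\Gamma=\Gamma_0^{\otimes j}$ and $\theta=(\theta_1\sqrt Z)^j$, and apply Lemmata~\ref{lem:small} and~\ref{lem:tensor}.
\end{proof}

\section{CONSTRUCTING THE PARITY EQUATIONS}\label{sec:parity}
It remains to prove Lemma~\ref{lem:parity}. We encode a satisfying assignment by a table that has low degree along a small-bias set of directions (compare~\cite{OAI}). Two tests verify the table, and we then turn the tests into parity equations.

\paragraph{Bilinear equations.}
A formula is first written as a system of quadratic equations over $\F$. Each variable $\zeta$ gets the equation $\zeta^2=\zeta$. A clause becomes $l_1l_2l_3=0$ for three affine forms, which we split into $\zeta=l_1l_2$ and $\zeta l_3=0$ with a new variable $\zeta$. With $\zeta_0=1$, each equation is a linear relation among the products $\zeta_i\zeta_j$. Replace $\zeta_i\zeta_j$ by $\xi_i\xi'_j$, and add the equations $\xi_0\xi'_0=1$ and $\xi_i\xi'_0=\xi_0\xi'_i$. These force $\xi_i\xi'_j=(\xi_i/\xi_0)(\xi_j/\xi_0)$. So the resulting bilinear system is solvable exactly if the formula is satisfiable.

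Choose $m=O(\log s)$ such that $\binom{2m}m$ is at least the number of unknowns and the number of equations. Put $M=6m$, and split $[M]$ into consecutive intervals $B_1,B_2,B_3$ of length $2m$. Below, $I,I',I''$ range over the $m$-element subsets of $B_1,B_2,B_3$, respectively. After padding, the system reads
\begin{equation}\label{eq:bil}
\sum_{I,I'}c_{I,I',I''}\,\xi_I\,\xi'_{I'}=d_{I''}\qquad\text{for all }I''.
\end{equation}
Let $\Delta_U(y)$ be the principal minor of an $M\times M$ matrix $y$ on the index set $U$, and define
\[
\Phi=\sum_{I,I',I''}c_{I,I',I''}\,\Delta_{(B_1\setminus I)\cup(B_2\setminus I')\cup I''},\qquad
\Psi=\sum_{I''}d_{I''}\,\Delta_{I''}.
\]

\paragraph{Directions.}
Take $v_1,\dots,v_L$ from Fact~\ref{fact:ag}. Let $u_i=v_iv_i^{\top}$, and let $W$ be the span of these matrices. For $j\le M$, the matrix $u_j$ is the $j$th diagonal matrix unit. A linear form in $u_i$ is a quadratic form in $v_i$, so a nonzero linear form on $W$ vanishes at $u_i$ for at most $\lambda L$ indices. The characters of $W$ are obtained by composing linear forms with $\chi(a)=(-1)^{\operatorname{Tr}a}$, where $\operatorname{Tr}:\F\to\F_2$ is the trace. Consequently $tu_i$ has bias at most $\lambda$ when $i$ is uniform in $[L]$ and $t$ is uniform in $\F$. As $q$ is large, the same holds for $t$ uniform in $\F\setminus\{0\}$.

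A function $H$ on $W$ has \emph{degree $d$ along} $J\subseteq[L]$ if, for all $y\in W$ and $i\in J$, the map $t\mapsto H(y+tu_i)$ agrees on $\F$ with a polynomial of degree at most $d$. Let $\cC\subseteq\F^L$ be the space of evaluations of cubic forms at $v_1,\dots,v_L$. A nonzero word of $\cC$ has at most $\lambda L$ zeros. The following is immediate from the definitions.

\begin{observation}\label{obs:cubic}
If $\psi_1,\dots,\psi_{4m}$ are linear forms on $W$, then the word $\bigl(\sum_{l=1}^{4m}v_{il}\,\psi_l(u_i)\bigr)_{i\in[L]}$ lies in $\cC$. For $j\le4m$, its $j$th entry is $\psi_j(u_j)$.
\end{observation}

\paragraph{The tests.}
Let $\cV$ be the vector space of all tuples
\[
(e,f_1,f_2,g_0,\nabla_1,\nabla_2,D)\in\F^4\times W^*\times W^*\times\cC
\]
such that $\nabla_b(u_j)=0$ for $b=1,2$ and $j\in[M]\setminus B_b$. Here $^*$ denotes the dual space. For $j\in[4m]$, we write $g_j$ for $D_j$. Both $W$ and $\cV$ have dimension $O(m)$, and hence polynomial size. A \emph{table} is a function $H:W\to\cV$.

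The \emph{point test} picks $y\in W$ uniformly and checks that $H(y)$ satisfies
\begin{equation}\label{eq:point}
g_0=\Phi(y)f_1f_2,\qquad g_{4m}=\Psi(y).
\end{equation}
The \emph{line test} picks $y\in W$ and $\omega=(i,t_1,\dots,t_4)$ uniformly, where $i\in[L]$ and the $t_a$ are distinct nonzero elements of $\F$. Put $y_0=y$ and $y_a=y+t_au_i$. The test interpolates the $\cV$-valued polynomial of degree at most $3$ that takes the value $H(y_a)$ at $t_a$, for $a\in[4]$. Let $\sI_\omega H(y)$ be its constant coefficient, and mark the components of its linear coefficient by dots. The test checks that $H(y)=\sI_\omega H(y)$ and that $H(y)$ satisfies
\begin{equation}\label{eq:line}
\nabla_1(u_i)=\dot f_1,\qquad\nabla_2(u_i)=\dot f_2,\qquad D_i=\sum_{l=1}^{4m}v_{il}\,\dot g_{l-1}.
\end{equation}

\begin{lemma}[Completeness]\label{lem:complete}
If~\eqref{eq:bil} is solvable, then some table $H$ with $e\equiv1$ always passes both tests. Moreover, for all $y,u\in W$, the map $t\mapsto H(y+tu)$ is a polynomial of degree at most $3\rank u$.
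\end{lemma}
\begin{proof}
We work with formal polynomials in the $M^2$ entries of $y$, and write $\partial_u$ for the derivative in direction $u$. Set
\[
f_1=\sum_I\xi_I\Delta_I,\quad f_2=\sum_{I'}\xi'_{I'}\Delta_{I'},\quad g_0=\Phi f_1f_2,\quad g_j=\partial_{u_j}g_{j-1}\ \ (j\in[4m]).
\]
Further set $\nabla_b(u)=\partial_uf_b$ and $D_i=\sum_lv_{il}\,\partial_{u_i}g_{l-1}$. By Observation~\ref{obs:cubic}, $D$ takes values in $\cC$ and $D_j=g_j$. Also, $f_b$ does not involve $y_{jj}$ for $j\notin B_b$. So we have defined a table.

For fixed $u$, a minor of $y+tu$ has degree at most $\rank u$ in $t$. Differentiation in $y$ does not raise the degree in $t$. This proves the degree bound, and with it the line test always passes.

It remains to check that $g_{4m}=\Psi$. Expand $g_0$ into products of three minors, and expand each minor into monomials. Every resulting monomial has exactly $4m$ factors from the first $4m$ rows. It survives the differentiation only if these factors are $y_{11},\dots,y_{4m,4m}$. So the minor of $\Phi$ indexed by $(I,I',I'')$ must be multiplied by $\Delta_I\Delta_{I'}$, and what remains is $\Delta_{I''}$. By~\eqref{eq:bil}, the sum of these terms is $\Psi$.
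\end{proof}

Let $\epsilon_0=10^{-8}$.

\begin{lemma}[Correction]\label{lem:correct}
If $\Pr_{y,\omega}[H(y)\ne\sI_\omega H(y)]\le\epsilon_0$, then there are a set $J_0\subseteq[L]$ with $|J_0|\ge0.99L$ and a table $G$ of degree $3$ along $J_0$ that differs from $H$ on at most a $4\cdot10^{-5}$ fraction of $W$.
\end{lemma}
\begin{proof}
Let $b_\omega(y)$ be the indicator of $H(y)\ne\sI_\omega H(y)$, and let $\Omega=\{\omega:\E_yb_\omega\le10^{-5}\}$. By Markov's inequality, $\Omega$ has probability at least $1-10^{-3}$. From now on, $\omega$ and $\omega'$ range over $\Omega$. For uniform $\omega\in\Omega$ and $a\in[4]$, the shift $t_au_i$ has bias at most $3\cdot10^{-3}$. Let $\sP$ be its averaging operator. Put $b=\E_\omega b_\omega$ and $\epsilon=\max_\omega\E_yb_\omega$.

Let $H'(y)$ be a most frequent value of $\sI_\omega H(y)$, and define $b'_\omega$ for $H'$ as $b_\omega$ was defined for $H$. If $H'(y)\ne H(y)$, then $b(y)\ge1/2$. So the two tables differ on at most a $2\epsilon$ fraction of $W$.

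Each $\sI_\omega$ is a linear combination of four shifts. Hence these operators commute, and for every $\omega$ and $y$,
\begin{equation}\label{eq:comm}
\Pr_{\omega'}[\sI_{\omega'}H(y)\ne\sI_{\omega'}\sI_\omega H(y)]\le4\,\sP b_\omega(y).
\end{equation}
Averaging this over $\omega$ and using it twice gives
\[
\Pr_{\omega'}[\sI_{\omega'}H(y)\ne H'(y)]\le\Pr_{\omega,\omega'}[\sI_{\omega'}H(y)\ne\sI_\omega H(y)]\le8\,\sP b(y).
\]
Now fix $\omega$ and $y$, and with them $y_0,\dots,y_4$. Suppose that some $\omega'$ avoids the event in~\eqref{eq:comm} and has $\sI_{\omega'}H=H'$ at these five points. Then $H'(y)=\sI_\omega\sI_{\omega'}H(y)=\sI_\omega H'(y)$. A union bound therefore yields
\[
b'_\omega(y)\le4\,\sP b_\omega(y)+8\sum_{a=0}^4\sP b(y_a).
\]
By~\eqref{eq:bias}, both $\|\sP b_\omega\|_2^2$ and $\|\sP b\|_2^2$ are at most $\epsilon^2+9\cdot10^{-6}\epsilon$. Hence
\[
\E_yb'_\omega=\|b'_\omega\|_2^2\le44^2(\epsilon+9\cdot10^{-6})\,\epsilon\le\epsilon/2 .
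\]
Repeat this step with the same $\Omega$. After finitely many rounds we obtain a table $G$ with $G=\sI_\omega G$ for all $\omega\in\Omega$. It differs from $H$ on at most a $4\cdot10^{-5}$ fraction of $W$.

Let $J_0$ contain those $i$ for which at least $90\%$ of the tuples $(i,t_1,\dots,t_4)$ lie in $\Omega$. Then $|J_0|\ge0.99L$. Fix $i\in J_0$, $y\in W$ and any five elements of $\F$. Interpolate $t\mapsto G(y+tu_i)$ at four random distinct elements of $\F$. At each of the five fixed elements, the interpolant is wrong with probability at most $0.1+4/q<1/5$. So any five values of this map lie on a polynomial of degree at most $3$, and hence all of them do.
\end{proof}

\begin{lemma}[Soundness]\label{lem:sound}
If some table fails each of the two tests with probability at most $\epsilon_0$, then~\eqref{eq:bil} is solvable.
\end{lemma}
\begin{proof}
Take $G$ and $J_0$ from Lemma~\ref{lem:correct}. Each test reads at most five entries, each at a uniform position, so $G$ fails it with probability at most $10^{-3}$. Let $J$ contain those $i\in J_0$ for which the line test, conditioned on $i$, rejects $G$ with probability less than $1/2$. Then $|J|\ge L/2$. In particular, the $u_i$ with $i\in J$ span $W$, and a word of $\cC$ is determined by its entries in $J$.

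\emph{Step 1: the equations hold everywhere.}
Consider a nonzero function of degree $7$ along $J$, and let $\mu$ be the density of its support. A step $tu_i$, with $t\in\F$ and $i\in J$ uniform, leads from any point of the support back into the support with probability at least $1-7/q$. The step has bias at most $2\lambda$, so~\eqref{eq:bias} gives $\mu(1-7/q)\le\mu^2+2\lambda\mu$. Thus $\mu>1/2$.

For the table $G$, the difference of the two sides of each equation in~\eqref{eq:point} has degree $7$ along $J$. For fixed $i\in J$, the dotted quantities do not depend on $t_1,\dots,t_4$, and they are linear combinations of translates of components of $G$. So the differences in~\eqref{eq:line} have degree $3$ along $J$. All these differences vanish on at least half of $W$, and therefore on all of $W$.

\emph{Step 2: passing to polynomials.}
Substitute $Y=\sum_{i\in J}T_iu_i$ for $y$. As a function of $T\in\F^J$, the table $G$ is a polynomial with coefficients in $\cV$ and degree at most $3$ in each $T_i$. We now regard its components as elements of $\F[T]$. The polynomials $\Phi(Y)$ and $\Psi(Y)$ are multilinear. Since $q>7$, Step 1 gives the formal identities
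\[
\frac{\partial f_b}{\partial T_i}=\nabla_b(u_i),\qquad
D_i=\sum_{l=1}^{4m}v_{il}\frac{\partial g_{l-1}}{\partial T_i}\qquad(i\in J),
\]
as well as $g_0=\Phi(Y)f_1f_2$ and $g_{4m}=\Psi(Y)$.

Call a polynomial \emph{flat} if its derivative vanishes in every direction from the kernel of the surjection $Y:\F^J\to W$. The flat polynomials form a ring that is closed under differentiation. For a flat $f$ and $u\in W$, let $\partial_uf$ be the derivative of $f$ in the direction of any preimage of $u$. This is well defined and linear in $u$. The entries of $Y$ are flat. By the first identity, $f_b$ is flat and $\partial_uf_b=\nabla_b(u)$. So $g_0$ is flat too.

\emph{Step 3: the $g_j$ are the intended derivatives.}
Define $\tilde g_0=g_0$, $\tilde g_j=\partial_{u_j}\tilde g_{j-1}$ for $j\in[4m]$, and $\tilde D_i=\sum_lv_{il}\,\partial_{u_i}\tilde g_{l-1}$ for $i\in[L]$. By Observation~\ref{obs:cubic}, applied to each monomial in $T$, the coefficients of $\tilde D$ lie in $\cC$, and $\tilde D_j=\tilde g_j$ for $j\in[4m]$. Hence each $g_j-\tilde g_j$ is an $\F$-linear combination of the polynomials
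\[
D_i-\tilde D_i=\sum_{l=1}^{4m}v_{il}\frac{\partial(g_{l-1}-\tilde g_{l-1})}{\partial T_i},\qquad i\in J.
\]
Differentiation lowers the total degree, so there can be no nonzero difference $g_j-\tilde g_j$ of largest degree. Thus all of them vanish, and $\partial_{u_{4m}}\cdots\partial_{u_1}g_0=\Psi(Y)$.

\emph{Step 4: reading off a solution.}
Choose preimages $a_1,\dots,a_M\in\F^J$ of $u_1,\dots,u_M$, and substitute $T=\sum_jZ_ja_j$ with new variables $Z_j$. Then $Y$ becomes the diagonal matrix with entries $Z_j$, and $\Delta_U(Y)$ becomes $Z^U=\prod_{j\in U}Z_j$. On flat polynomials, $\partial_{u_j}$ becomes $\partial/\partial Z_j$. By Step 3, the coefficient of $Z^{B_1\cup B_2\cup I''}$ in $\Phi f_1f_2$ is $d_{I''}$. For $j\notin B_b$ we have $\partial f_b/\partial Z_j=0$, so the squarefree monomials of $f_b$ use only variables from $B_b$. Let $\xi_I$ be the coefficient of $Z^I$ in $f_1$, and $\xi'_{I'}$ that of $Z^{I'}$ in $f_2$. The coefficient above then equals the left side of~\eqref{eq:bil}.
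\end{proof}

\paragraph{From tests to parities.}
Let $X=W\times\cV^*$, and encode a table $H$ by the function $F_H(y,w)=\chi(w(H(y)))$ on $X$. We define three experiments. Each outputs a sign and a list of points of $X$. All random choices in them are uniform and independent.
\begin{enumerate}
\item Pick $y\in W$ and $w,w'\in\cV^*$. Output the sign $+1$ and the points $(y,w)$, $(y,w')$, $(y,w+w')$.
\item Pick $y$ and $\omega$ as in the line test. Its conditions are homogeneous linear equations in $H(y_0),\dots,H(y_4)$. Form a random linear combination $\sum_aw_a(H(y_a))=0$ of them, and pick $w'_0,\dots,w'_4\in\cV^*$. Output the sign $+1$ and the ten points $(y_a,w'_a)$ and $(y_a,w_a+w'_a)$.
\item Pick $y\in W$, $w'\in\cV^*$ and $\alpha_1,\dots,\alpha_4\in\F$. Let $w$ be the linear form $\alpha_1(g_0+\alpha_2\Phi(y)f_1)+\alpha_3f_2+\alpha_4g_{4m}$. Output the sign $\chi(\alpha_2\alpha_3+\alpha_4\Psi(y))$ and the points $(y,w')$ and $(y,w+w')$.
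\end{enumerate}
Each single output point is uniform in $X$. For $F:X\to[-1,1]$, let $\Lambda_j(F)$ be the expected product of the sign and the values of $F$ at the points of experiment $j$. Then
\begin{equation}\label{eq:lambda}
\Lambda_1(F_H)=1,\quad\Lambda_2(F_H)=\Pr[\text{line test accepts}],\quad\Lambda_3(F_H)=\tfrac1q\Pr[\text{point test accepts}].
\end{equation}
For the last identity, averaging over $\alpha_3$ forces $\alpha_2=f_2$, and averaging over $\alpha_1$ and $\alpha_4$ then checks~\eqref{eq:point}. Put
\[
\Lambda=\frac{24\Lambda_1+\Lambda_2+\Lambda_3}{26},\qquad\Lambda^*=\frac{25+1/q}{26},\qquad\delta=\frac{\epsilon_0}{208q}.
\]

\begin{lemma}\label{lem:fourier}
If the formula is unsatisfiable, then $\Lambda(F)\le\Lambda^*-8\delta$ for every $F:X\to[-1,1]$.
\end{lemma}
\begin{proof}
For $y\in W$ and $v\in\cV$, let $\hat F_y(v)=\E_w[F(y,w)\chi(w(v))]$. Let $H(y)$ be a vector that maximizes $\hat F_y$. By Parseval's identity, $\sum_v\hat F_y(v)^2\le1$, so
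\[
\Lambda_1(F)=\E_y\sum_v\hat F_y(v)^3\le\E_y\max\{0,\hat F_y(H(y))\}\le\E_y\frac{1+\hat F_y(H(y))}2=1-\frac12\E|F-F_H|.
\]
Experiments 2 and 3 use twelve points in total. Replacing $F$ by $F_H$ thus changes $\Lambda_2+\Lambda_3$ by at most $12\E|F-F_H|\le24(1-\Lambda_1(F))$. Hence $26\Lambda(F)\le24+\Lambda_2(F_H)+\Lambda_3(F_H)$. By~\eqref{eq:lambda} and Lemma~\ref{lem:sound}, this is at most $25+1/q-\epsilon_0/q$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:parity}]
A \emph{random direction} is an element $d=(u,w')\in X$, where $w'$ is uniform and $u$ is a sum of $q/4$ independent matrices $tu_i$ with $t\in\F$ and $i\in[L]$ uniform. It has bias at most $\lambda^{q/4}$, and multiplication by a nonzero scalar preserves its distribution.

To generate an equation, run experiment 1, 2 or 3 with probability $24/26$, $1/26$ and $1/26$, respectively. Replace each output point $x$ by the $q-1$ points $x+td$ with $t\ne0$, using a fresh random direction $d$ for each output point. These points form the left side, and $(-1)^{\beta_\tau}$ is the output sign. So we can take $r=10(q-1)$. The process can be driven by a constant number of uniform choices from fixed sets of polynomial size. Listing all their outcomes gives $\cT$.

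For $z:X\to\{0,1\}$, let $F(x)=\E_d\prod_{t\ne0}(-1)^{z(x+td)}$. As the directions are independent, $\unsat(z)=(1-\Lambda(F))/2$. With $c=(1-\Lambda^*)/2$, property (3) follows from Lemma~\ref{lem:fourier}.

For (2), take $H$ from Lemma~\ref{lem:complete} and define $z$ by $(-1)^z=F_H$. Since $H(y)\ne0$ for all $y$, we have $\mu(z)=1/2$. For a random direction $(u,w')$, the polynomial $t\mapsto(w+tw')(H(y+tu))$ has degree at most $3q/4+1\le q-2$. Its values on $\F$ therefore sum to zero, which gives $F=F_H$. By~\eqref{eq:lambda}, $\unsat(z)=c$.

For (1), condition on the experiment. The point in each position of the equation is uniform in $X$, so all elements occur equally often. Let $x'$ and $x''$ be the points in two different positions. We can write $x''=x^\circ+d'$, where $x^\circ$ is uniform and $d'$ is a random direction independent of $(x',x^\circ)$. Indeed, if the positions stem from different output points, let $x^\circ$ be the output point behind $x''$. If they stem from the same one, take $x^\circ=x'$, which is independent of the direction used. By~\eqref{eq:bias} and the Cauchy--Schwarz inequality,
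\[
|\E[z(x')z(x'')]-\mu(z)^2|\le\lambda^{q/4}.
\]
Put $\kappa_1=\E_\tau r_\tau$ and $\kappa_2=\E_\tau r_\tau(r_\tau-1)$, which depend only on $q$. Expanding $s_\tau(z)^2$ shows that the error in (1) is at most $100q^2\lambda^{q/4}$. This is at most $\delta$, because $q$ is sufficiently large.
\end{proof}

\section{CONCLUSION AND FUTURE WORK}
In the IC model, the approximation exponent of \MSG{} for randomized polynomial time is $1$ on general networks and $1/2$ on acyclic ones, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For deterministic algorithms, the lower bounds need only $\mathrm{P}\ne\mathrm{NP}$. In particular, the sublinear loss asked for in~\cite{BDG} is available on acyclic networks, while in general it cannot be of the form $n^{1-\epsilon}$.

Two questions remain. First, our ETH bound leaves room for a ratio such as $(\log n)^{C}/n$ with an arbitrary constant $C$. Excluding it by our method would require a smaller substitute for the product in Lemma~\ref{lem:tensor}. Second, our networks rely on RR sets that branch. In the Linear Threshold model RR sets are paths, and our lower bounds do not cover that model.

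\begin{thebibliography}{99}\small
\bibitem{BDG} R. Becker, G. D'Angelo, H. Gilbert. Maximizing influence-based Group Shapley centrality. arXiv:2003.07966, 2020.
\bibitem{BGH} P. Beelen, S. Ghorpade, T. H{\o}holdt. Affine Grassmann codes. \emph{IEEE Trans. Inf. Theory} 56, 2010.
\bibitem{BCHKS} M. Bellare, D. Coppersmith, J. H{\aa}stad, M. Kiwi, M. Sudan. Linearity testing in characteristic two. \emph{IEEE Trans. Inf. Theory} 42, 1996.
\bibitem{BCCFV} A. Bhaskara, M. Charikar, E. Chlamt\'a\v{c}, U. Feige, A. Vijayaraghavan. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. \emph{STOC}, 2010.
\bibitem{CT} W. Chen, S.-H. Teng. Interplay between social influence and network centrality: a comparative study on Shapley centrality and single-node-influence centrality. \emph{WWW}, 2017.
\bibitem{DDHR} Y. Dikstein, I. Dinur, P. Harsha, N. Ron-Zewi. Locally testable codes via high-dimensional expanders. Preprint, 2020.
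\bibitem{GS} A. Garcia, H. Stichtenoth. On the asymptotic behaviour of some towers of function fields over finite fields. \emph{J. Number Theory} 61(2):248--273, 1996.
\bibitem{KKT} D. Kempe, J. Kleinberg, \'E. Tardos. Maximizing the spread of influence through a social network. \emph{Theory of Computing} 11, 2015.
\bibitem{Khot} S. Khot. Ruling out PTAS for graph min-bisection, dense $k$-subgraph, and bipartite clique. \emph{SIAM J. Comput.} 36, 2006.
\bibitem{KS} S. Khot, R. Saket. Hardness of bipartite expansion. \emph{ESA}, 55:1--55:17, 2016.
\bibitem{LFKN} C. Lund, L. Fortnow, H. Karloff, N. Nisan. Algebraic methods for interactive proof systems. \emph{J. ACM} 39, 1992.
\bibitem{ManA} P. Manurangsi. Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. \emph{STOC}, 2017.
\bibitem{ManB} P. Manurangsi. Inapproximability of maximum biclique problems, minimum $k$-cut and densest at-least-$k$-subgraph from the Small Set Expansion Hypothesis. arXiv:1705.03581, 2017.
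\bibitem{MKF} J.-L. Marichal, I. Kojadinovic, K. Fujimoto. Axiomatic characterizations of generalized values. \emph{Discrete Appl. Math.} 155, 2007.
\bibitem{OAI} OpenAI. Constant-factor hardness of uniform sparsest cut. Preprint, github.com/openai/math, September 2026.
\bibitem{Ras} S. Rashkovits. Constant-factor hardness for densest $k$-subgraph from a weighted cut gap. arXiv:2612.14509, 2026.
\bibitem{RS} R. Rubinfeld, M. Sudan. Robust characterizations of polynomials with applications to program testing. \emph{SIAM J. Comput.} 25, 1996.
\bibitem{SAKSD} K. Shum, I. Aleshnikov, P. V. Kumar, H. Stichtenoth, V. Deolalikar. A low-complexity algorithm for the construction of algebraic-geometric codes better than the Gilbert--Varshamov bound. \emph{IEEE Trans. Inf. Theory} 47(6):2225--2241, 2001.
\end{thebibliography}

\end{document}
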